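# The Exact Warm-start Threshold for Gradient Descent on Grassmannians in Higher-order Latent Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Xia and Zhang estimate the latent positions of a higher-order network by gradient descent on Grassmannians. Their guarantee needs an initial error that shrinks like the inverse fourth power of the condition number. We determine how far this requirement can be relaxed. Let $\gamma$ and $\beta$ bound the curvature of the loss, and define the *overlap* as the product of the cosines of all principal angles between the initial and true subspaces. First, if the overlap exceeds $\delta=(\beta-\gamma)/(\beta+\gamma)$, the algorithm converges linearly to the statistical error, for every rank and condition number. Second, this threshold is exact. For the logistic link and any bound on the log-odds, there are rank-three hypergraph models in which open sets of starts with overlap arbitrarily close to $\delta$ are trapped, however large the network. Third, the overlap cannot be replaced by the largest principal angle. At rank $r$, the algorithm can lose a true latent direction from a start whose angles are all $O(r^{-1/2})$, and this order is sharp. Finally, for large log-odds we locate the nearest possible spurious local optimum within a factor of six.

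## 1 Introduction

*Higher-order networks*, such as multi-layer networks, hypergraphs and dynamic networks, are stored as binary tensors. Extending the latent space model of Hoff et al. (2002), Lyu, Xia and Zhang (2021), henceforth LXZ, describe such a tensor by a link function applied to a tensor of low Tucker rank. They call this the *higher-order latent space model* (hLSM). They fit it by gradient descent on Grassmannians, refitting the core tensor exactly at each step. This scheme goes back to Keshavan et al. (2010) and Xia and Yuan (2019).

The likelihood is not concave in the latent positions, so the guarantee is local. Theorem 1 of LXZ asks for a squared initial subspace error of order $\kappa^{-8}/\bar r$, where $\kappa$ is the condition number and $\bar r$ the largest rank. Analyses of related algorithms also need more accurate subspaces as $\kappa$ grows. Han et al. (2022) start within Frobenius distance $O(\underline\lambda/\kappa)$ of the true tensor, where $\underline\lambda$ is its smallest singular value. Tong et al. (2022), Cai et al. (2023) and Luo and Zhang (2023) start within a fraction of $\underline\lambda$, which still requires the leading directions to accuracy $1/\kappa$. All of these are sufficient conditions only.

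Exact results are known for the *landscape* of matrix problems. Zhang et al. (2019) and McRae and Zhang (2026) find sharp curvature conditions that exclude spurious local minima. Closest to our work, Zhang and Zhang (2020) show that the smallest restricted isometry constant at which a given matrix can be a spurious critical point is the cosine of the angle between its error and its tangent space. These results concern stationary points under adversarial measurement operators. They do not say where a trajectory goes, and we shall see that the two questions have different answers. For tensors, Frandsen and Ge (2022) treat the landscape of unweighted least squares.

The goal of this paper is to find the best warm-start condition for the algorithm of LXZ. We make four contributions. First, we prove convergence from every start with overlap above $\delta=(\beta-\gamma)/(\beta+\gamma)$. This also removes the factors of $\kappa$ and $\bar r$ from their signal-to-noise condition and their error bound. Second, we show that $\delta$ cannot be lowered, using Bernoulli hypergraphs with the standard logistic link. To our knowledge, this is the first exact initialization threshold for likelihood-based tensor decomposition. Third, we show that the guaranteed basin of attraction has radius of order $r^{-1/2}$ in the largest principal angle, although a ball of constant radius contains no spurious stationary point. Fourth, we find the distance to the nearest spurious local optimum up to a constant.

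Several ideas come from earlier work. The determinant was used as a measure of progress on the Grassmannian by Zhang and Balzano (2016), for streaming subspace estimation. Barriers that stop Grassmannian descent were described by Dai et al. (2011) for matrix completion. Srebro and Jaakkola (2003) observed that weighted low-rank approximation has local minima, and related it to logistic low-rank fitting.

**Notation and Preliminaries on Tensors.** We write $\mathcal M_k$ for the $k$-th matricization, $C\cdot[\![U_1,U_2,U_3]\!]$ for the multilinear product and $\circ$ for the entrywise product. The norms $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral, Frobenius, largest-entry and largest-row norms. We identify a subspace with an orthonormal basis $U$ and put $P_U=UU^\top$. For subspaces of equal dimension,
$$\operatorname{dist}(U,V)=\|(I-P_U)P_V\|_{\rm F}=\|P_U-P_V\|_{\rm F}/\sqrt2 .$$
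The space $V^{\otimes3}$ consists of the tensors whose fibres all lie in $V$. The rank, column space and singular values $\sigma_j$ of a symmetric tensor are those of its matricization.

## 2 Higher-order Latent Space Model and Gradient Descent on Grassmannians

We observe $A\in\{0,1\}^{n_1\times n_2\times n_3}$ with $\mathbb EA=g(\Theta^*)$. Here $\Theta^*=C^*\cdot[\![U_1^*,U_2^*,U_3^*]\!]$ has Tucker ranks $\mathbf r=(r_1,r_2,r_3)$, and the $U_k^*$ have orthonormal columns. Let $\overline\lambda$ and $\underline\lambda$ be the largest and smallest nonzero singular values of the matricizations of $\Theta^*$, and let $\kappa=\overline\lambda/\underline\lambda$.

**Assumption 1.** We have $\|\Theta^*\|_\infty\le\alpha$, and on $[-\alpha,\alpha]$ the second derivatives of $-\log g$ and $-\log(1-g)$ lie in $[\gamma,\beta]$, where $\gamma>0$.

The link condition is Assumption 1 of LXZ, and the entrywise bound follows from their Assumption 2. The loss is
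$$\ell(\Theta)=-\sum_{i,j,k}\big\{A_{ijk}\log g(\Theta_{ijk})+(1-A_{ijk})\log(1-g(\Theta_{ijk}))\big\}.$$
The analysis of LXZ uses $\ell$ only on $\{\|\Theta\|_\infty\le\alpha\}$. We continue each summand beyond $\pm\alpha$ by its second-order Taylor polynomial, so that its curvature lies in $[\gamma,\beta]$ everywhere.

Given $U=(U_1,U_2,U_3)$, one iteration of their algorithm has three steps.

- *Step 1 (core).* Let $C$ minimize $\ell(C\cdot[\![U_1,U_2,U_3]\!])$ subject to $\|C\|_{\rm F}\le\xi$. We call $\Theta=C\cdot[\![U_1,U_2,U_3]\!]$ the *fit* at $U$.
- *Step 2 (gradient descent).* Replace $U_k$ by an orthonormal basis of $U_k-\eta\nabla_k$, where $\nabla_k=\mathcal M_k(\nabla\ell(\Theta))\mathcal M_k(\Theta)^\top U_k$.
- *Step 3 (regularization).* Shrink each row longer than $\tau_k$ to length $\tau_k$, and orthonormalize again.

The safeguards $\xi$ and $\tau_k$ may be infinite. The noise level is
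$$\mathsf{Err}=\sup\{\langle\nabla\ell(\Theta^*),X\rangle:\ \|X\|_{\rm F}\le1,\ \operatorname{rank}(X)\le2\mathbf r\}.$$
Splitting a core into eight blocks shows that this is at most $\sqrt8$ times the quantity $\mathsf{Err}_{\mathbf r}$ of LXZ. For fixed $g$ and $\alpha$, their Lemma 3 gives $\mathsf{Err}^2=O(r_1r_2r_3+\sum_kn_kr_k)$ with high probability.

## 3 Convergence and Its Limits

### 3.1 The overlap and its properties

Let $\theta_{k,1}\ge\dots\ge\theta_{k,r_k}$ be the principal angles between $U_k$ and $U_k^*$. LXZ measure the error by $\mathsf D^2=\sum_{k,j}2(1-\cos\theta_{k,j})$. Define
$$\omega(U)=\prod_{k,j}\cos\theta_{k,j}=\prod_k|\det(U_k^\top U_k^*)|,\qquad \widetilde\omega(U)=\prod_k\cos\theta_{k,1}.$$
We call $\omega$ the *overlap*. It satisfies $\omega\le\widetilde\omega$ and $1-\mathsf D^2/2\le\omega\le e^{-\mathsf D^2/2}$. Put
$$\delta=\frac{\beta-\gamma}{\beta+\gamma},\qquad m(x)=1-\sqrt{\frac{1-x^2}{1-\delta^2}}\quad(0\le x\le1),$$
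so that $m(x)>0$ exactly when $x>\delta$.

When $\omega>0$, let $T_k=U_k^*(U_k^\top U_k^*)^{-1}-U_k$. This is the gradient of $\log\omega$ on the $k$-th Grassmannian. The next lemma shows that it is well aligned with the error, *whatever the core*.

**Lemma 1.** *Suppose $\omega(U)>0$, and let $C$ be any core. Put $R=\Theta^*-C\cdot[\![U_1,U_2,U_3]\!]$ and $R_0=R\cdot[\![P_{U_1},P_{U_2},P_{U_3}]\!]$. There is $\mu\in[\widetilde\omega^2,1]$ such that*
$$S=R_0+\mu\big(C\cdot[\![T_1,U_2,U_3]\!]+C\cdot[\![U_1,T_2,U_3]\!]+C\cdot[\![U_1,U_2,T_3]\!]\big)$$
*satisfies $\|R-S\|_{\rm F}^2\le(1-\widetilde\omega^2)\|R\|_{\rm F}^2$.*

**Corollary 1 (No spurious stationary points).** *Suppose Assumption 1 holds and $\xi=\infty$. If $\widetilde\omega(U)>\delta$ and $\nabla_1=\nabla_2=\nabla_3=0$, then $\|\Theta-\Theta^*\|_{\rm F}\le2\,\mathsf{Err}/\{\gamma\,m(\widetilde\omega)\}$.*

### 3.2 Convergence above the threshold under general hLSM

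**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta<\omega_0<1$ and $m=m(\omega_0)$. Assume that*

*(a) Initialization: $\omega(U^{(0)})\ge\omega_0$;*

*(b) Signal-to-noise ratio: $\displaystyle\Phi_\infty:=\frac{6\,\mathsf{Err}^2}{m^2\omega_0^4\gamma^2\underline\lambda^2}\le\log\frac1{\omega_0}$.*

*Let $0<\eta\le m\omega_0^4/(128\beta\overline\lambda^2)$, $\tau_k\ge\|U_k^*\|_{2,\infty}/\omega_0$ and $\xi\ge4\|\Theta^*\|_{\rm F}/\omega_0$. Then for all $t$,*
$$\frac{\mathsf D_t^2}2\le\log\frac1{\omega(U^{(t)})}\le\Big(1-\frac{\eta m\omega_0^2\gamma\underline\lambda^2}2\Big)^t\log\frac1{\omega_0}+\Phi_\infty .$$

The theorem is deterministic, so it covers the multi-layer, hypergraph and dynamic models alike. With $g$, $\alpha$ and $\omega_0$ fixed, it compares with Theorem 1 of LXZ as follows.

| | LXZ | Theorem 1 |
|---|---|---|
| Start | $\mathsf D_0^2\lesssim\kappa^{-8}/\bar r$ | $\omega>\delta$, implied by $\mathsf D_0^2<4\gamma/(\beta+\gamma)$ |
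| Extra link condition | $\beta\le\gamma^2/(6\kappa^2)$ | none |
| $\underline\lambda/\mathsf{Err}$ | $\gtrsim\kappa^4\bar r$ | $\gtrsim1$ |
| Contraction factor | $1-c\kappa^{-6}$ | $1-c\kappa^{-2}$ |
| Final $\mathsf D^2$ | $\bar r\,\mathsf{Err}^2/\underline\lambda^2$ | $\mathsf{Err}^2/\underline\lambda^2$ |

### 3.3 Lower bounds for the hypergraph latent space model

In the hypergraph model of LXZ, $\Theta^*$ and $A$ are symmetric $n\times n\times n$ tensors, and the entries with $i\le j\le k$ are independent. The three factors start equal and stay equal, so we write $U$ for each of them. The overlap is then $|\det(U^\top U^*)|^3$. From now on $g(x)=(1+e^{-x})^{-1}$, for which
$$\beta=\frac14,\qquad\gamma=\frac1{4\cosh^2(\alpha/2)},\qquad\delta=\frac{\cosh\alpha-1}{\cosh\alpha+3}.$$
Every $\delta\in(0,1)$ arises for some $\alpha$.

A *block model* is given by a symmetric $N\times N\times N$ tensor of rank $r$ with entries in $(-\alpha,\alpha)$. For $n$ divisible by $N$, split the vertices into $N$ equal groups and let $\Theta^*$ take the corresponding value on each block. The rank, condition number and incoherence do not depend on $n$, and the statistical error $\Phi_\infty$ is $O(n^{-2})$. A *block subspace* consists of vectors that are constant on each group. We identify it with a subspace of $\mathbb R^N$.

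We say that a block subspace $U^0$ is *trapped in* a set $\mathcal T$ if there is $c>0$ with the following property. For all large $n$, with probability at least $1-e^{-n}$, simultaneously for all
$$0<\eta\le c/n^3,\qquad\tau_k\ge2\sqrt{r/n},\qquad\xi\ge\alpha n^{3/2},\qquad\|U^{(0)}-U^0\|_{2,\infty}\le c/\sqrt n,$$
every fit has entries in $(-\alpha,\alpha)$, and $U^{(t)}\in\mathcal T$ for all large $t$. In particular, our continuation of the loss plays no part in the failure.

**Theorem 2 (The threshold is exact).** *For every $\alpha>0$ and $\omega_1<\delta$, there are a block model with $N=4$ and $r=3$, and a block subspace $U^0$ with $\omega(U^0)>\omega_1$, such that $U^0$ is trapped in $\{U:\omega(U)<\delta\}$. Hence $\mathsf D_t^2>2(1-\delta)$ for all large $t$.*

Spectral initializations are usually analysed through the largest principal angle. By Corollary 1, an angle below $\arccos\delta^{1/3}$ excludes spurious stationary points at every rank. One might expect it to guarantee convergence as well. It does not.

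**Theorem 3 (A small largest angle is not enough).** *For every $\alpha>0$ there is $K_\alpha$ with the following property. For all $\theta,\varepsilon\in(0,1)$, there are a block model of rank $r\le K_\alpha/\theta^2$, a unit vector $z\in U^*$ and a block subspace $U^0$ such that*

- *every principal angle between $U^0$ and $U^*$ is at most $\theta$;*
- *$U^0$ is trapped in $\{U:\|P_Uz\|<\varepsilon\}$.*

Thus the algorithm can turn an arbitrarily small largest angle into one arbitrarily close to $\pi/2$. Conversely, if all angles are at most $\sqrt{(1-\delta)/(3r)}$, then $\omega\ge(1+\delta)/2$ and Theorem 1 applies. The order $r^{-1/2}$ is therefore sharp.

The last result concerns the loss itself and does not depend on the algorithm.

**Theorem 4 (The nearest spurious optimum).** *Suppose $\cosh(\alpha/2)\ge4$. There is a block model with $N=4$ and $r=3$ such that, for all large $n$ and with probability at least $1-e^{-n}$, the loss has a local minimizer among symmetric tensors of rank at most three whose entries lie in $(-\alpha,\alpha)$ and whose column space $U$ satisfies*
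$$\sqrt{\gamma/\beta}\le\operatorname{dist}(U,U^*)\le6\sqrt{\gamma/\beta}.$$

Here $\sqrt{\gamma/\beta}=1/\cosh(\alpha/2)$. Within this distance we have $\widetilde\omega\ge1-3\gamma/(2\beta)>\delta$, so Corollary 1 rules out spurious stationary points. The safe radius therefore decays exactly like $e^{-\alpha/2}$.

## 4 Construction of the Examples by Weighted Tensor Approximation

All three examples use the fact that a strong component of $\Theta^*$ sets the curvature of the likelihood entry by entry. A weak component then sees a weighted least-squares problem whose weights we can choose.

Let $L$ be a strongly convex loss on $q\times q\times q$ tensors, with Lipschitz gradient and invariant under permutations of the modes. For a subspace $V$ of dimension $d<q$, let $Z(V)$ minimize $L$ on $V^{\otimes3}$. This fit is symmetric, by uniqueness. Let $F(V)=L(Z(V))$ be the *profile* of $L$. The small-step limit of the algorithm is the *flow*
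$$\dot P_V=-(J_V+J_V^\top),\qquad J_V=\mathcal M_1\big(\nabla L(Z(V))\big)\,\mathcal M_1(Z(V))^\top, \tag{1}$$
which is the gradient flow of $F/3$.

For $\varepsilon\in(0,1)$, we say that the flow from $V^0$ is *$\varepsilon$-captured by $V^\dagger$* if, at some time $T$,
$$\operatorname{dist}(V(T),V^\dagger)<\varepsilon\quad\text{and}\quad F(V(T))<\min\{F(V):\operatorname{dist}(V,V^\dagger)=\varepsilon\}. \tag{2}$$

A *weighted problem* is a loss $L(Z)=\frac12\langle H\circ(Z-Z^*),Z-Z^*\rangle$. Here $H$ is symmetric with entries in $[\gamma,\beta]$, and $Z^*$ is symmetric with rank $d$ and column space $V^*$.

**Lemma 2.** *Suppose the flow of a weighted problem from $V^0$ is $\varepsilon$-captured by $V^\dagger$. Then there are a block model with $N=2q$ and $r=q+d$, and a map $V\mapsto\widehat V$ into block subspaces that preserves nonzero principal angles and sends $V^*$ to $U^*$, such that:*

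*(a) $\widehat V^0$ is trapped in the ball $\{U:\operatorname{dist}(U,\widehat V^\dagger)<\varepsilon\}$;*

*(b) for all large $n$, with probability at least $1-e^{-n}$, the loss $\ell$ has a local minimizer among symmetric tensors of rank at most $r$, with entries in $(-\alpha,\alpha)$ and column space in this ball.*

Since $N<2r$, these models have incoherence constant at most $\sqrt2$.

Theorems 2 and 4 use $2\times2\times2$ weights that follow a parity pattern. Theorem 3 uses about $\theta^{-2}$ components of widely separated strengths. The algorithm corrects them one after another, and each correction turns the weakest direction by an angle of order $\theta^2$. The initial errors are mutually orthogonal, so they do not add up in the largest angle. The turns all occur in one plane, so they do add up.

## 5 Concluding remarks

The overlap condition $\omega>\delta$ is sufficient for every condition number, and no smaller threshold has this property. The scope of the lower bounds is as follows.

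- The condition numbers of our examples do not depend on $n$, but they do depend on the tolerances. The best threshold for a fixed $\kappa$ remains open.
- Exactness is proved for the class $\|\Theta^*\|_\infty\le\alpha$, in the hypergraph model, and for all sufficiently small step sizes. We do not claim that $\delta$ remains exact for almost every start when the three factors are perturbed separately.
- Theorems 2 and 3 concern this algorithm. They do not assert that estimation is computationally hard.

## 6 Proofs

### 6.1 Proof of Lemma 1

We have $U_k^\top T_k=0$, and the eigenvalues of $T_k^\top T_k$ are $\tan^2\theta_{k,j}$. Rotate each basis $U_k$, and the core with it, so that $T_k^\top T_k$ is diagonal. Since $U_k+T_k$ spans $U_k^*$, we can write
$$\Theta^*=\widetilde C\cdot[\![U_1+T_1,U_2+T_2,U_3+T_3]\!].$$

For an index $a=(a_1,a_2,a_3)$, take the span of the $a_k$-th columns of $U_k$ and $T_k$, and form the tensor product of these spans over $k$. These products are mutually orthogonal, and their sum contains $R$ and $S$. It suffices to prove the inequality in each of them, with a common $\mu$.

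Fix $a$ and put
$$c=C_a,\quad\tilde c=\widetilde C_a,\quad x_k=\tan^2\theta_{k,a_k},\quad s=\sum_kx_k,\quad p=\prod_k(1+x_k).$$
The corresponding components satisfy
$$\|R_a\|_{\rm F}^2=(\tilde c-c)^2+\tilde c^2(p-1),\qquad\|(R-S)_a\|_{\rm F}^2=s(\tilde c-\mu c)^2+\tilde c^2(p-1-s).$$

Let $\bar s$ and $\bar p=\widetilde\omega^{-2}$ be the values of $s$ and $p$ at the largest angles. If $\bar s=0$, then $R=S$. Otherwise put $v=1-1/\bar p$ and $\mu=v/\bar s$. Since $v\le\sum_k\sin^2\theta_{k,1}\le\bar s\le\bar p-1$, we have $1/\bar p\le\mu\le1$. Expanding gives
$$v\|R_a\|_{\rm F}^2-\|(R-S)_a\|_{\rm F}^2=(1-p/\bar p)\,\tilde c^2-2b\,c\tilde c+(v-s\mu^2)\,c^2,$$
where $b=v-s\mu=v(1-s/\bar s)\ge0$.

The coefficient of $c^2$ is at least $b$, because $\mu\le1$. For the coefficient of $\tilde c^2$, note that $(p-1)/s$ is nondecreasing in each $x_k$. Indeed, its derivative in $x_1$ has numerator $(x_2+x_3+x_2x_3)(x_2+x_3)-x_2x_3\ge0$. Hence
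$$1-\frac p{\bar p}=v\Big(1-\frac{p-1}{\bar p-1}\Big)\ge v\Big(1-\frac s{\bar s}\Big)=b.$$
The quadratic form is therefore at least $b(\tilde c-c)^2\ge0$. ∎

### 6.2 Proof of Corollary 1

Let $\Theta$ be the unconstrained fit at any $U$ with $\widetilde\omega>\delta$, and put $G=\nabla\ell(\Theta)$. By the mean value theorem, $G=\nabla\ell(\Theta^*)-H\circ R$ for some $H$ with entries in $[\gamma,\beta]$. Let $Q=\langle H\circ R,R\rangle$.

Since $(\beta-H)(H-\gamma)\ge0$ entrywise, we have $\|H\circ R\|_{\rm F}^2+\beta\gamma\|R\|_{\rm F}^2\le(\beta+\gamma)Q$. This gives the Kantorovich inequality
$$\|H\circ R\|_{\rm F}\|R\|_{\rm F}\le Q/\sqrt{1-\delta^2}.$$
By Lemma 1,
$$\langle H\circ R,S\rangle\ge Q-\|H\circ R\|_{\rm F}\|R-S\|_{\rm F}\ge m(\widetilde\omega)Q.$$

The tensor $S$ has rank at most $2\mathbf r$ and norm at most $2\|R\|_{\rm F}$. Optimality of the core gives $\langle G,R_0\rangle=0$ and $U_k^\top\nabla_k=0$. Therefore
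$$\mu\sum_k\langle\nabla_k,T_k\rangle=\langle G,S\rangle\le-m(\widetilde\omega)Q+2\,\mathsf{Err}\,\|R\|_{\rm F}. \tag{3}$$
At a stationary point the left side vanishes. Since $Q\ge\gamma\|R\|_{\rm F}^2$, the claim follows. ∎

### 6.3 Proof of Theorem 1

Put $\Phi=\log(1/\omega)$, and suppose that the current iterate has $\omega\ge\omega_0$. We keep the notation of Sections 6.1 and 6.2. Condition (b) implies $\mathsf{Err}\le\gamma\underline\lambda$.

#### 6.3.1 Error of the core tensor

Let $R_1=R-R_0$. In the orthonormal bases formed by the normalized columns of $U_k+T_k$, the true core has entries $c_a^*=\tilde c_a\sqrt{p_a}$. Thus $\|R_1\|_{\rm F}^2=\sum_ac_a^{*2}(1-1/p_a)$, and
$$\omega_0^2\log p_a\le1-1/p_a\le\log p_a=-2\sum_k\log\cos\theta_{k,a_k}.$$
Each row of each matricization of the true core has norm in $[\underline\lambda,\overline\lambda]$. Summing over $a$ gives
$$2\omega_0^2\underline\lambda^2\Phi\le\|R_1\|_{\rm F}^2\le2\overline\lambda^2\Phi. \tag{4}$$

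Since $\langle G,R_0\rangle=0$,
$$Q=\langle H\circ R,R_1\rangle+\langle\nabla\ell(\Theta^*),R_0\rangle\le\sqrt{\beta Q}\,\|R_1\|_{\rm F}+\mathsf{Err}\sqrt{Q/\gamma}.$$
Also $2\Phi\le(1-\omega_0^2)/\omega_0^2$, and $1-\omega_0^2\le1-\delta^2\le4\gamma/\beta$. Hence
$$\|R\|_{\rm F}\le\sqrt{\beta/\gamma}\,\|R_1\|_{\rm F}+\mathsf{Err}/\gamma\le3\overline\lambda/\omega_0 .$$
So the unconstrained core satisfies $\|C\|_{\rm F}\le\xi$ and is the one chosen in Step 1. Moreover $\|\mathcal M_k(C)\|\le4\overline\lambda/\omega_0$.

#### 6.3.2 Gradient descent step

Let $\Gamma^2=\sum_k\|\nabla_k\|_{\rm F}^2$. Then $\Gamma^2$ is the inner product of $G$ with
$$C\cdot[\![\nabla_1,U_2,U_3]\!]+C\cdot[\![U_1,\nabla_2,U_3]\!]+C\cdot[\![U_1,U_2,\nabla_3]\!].$$
The three terms are orthogonal, and their sum has rank at most $2\mathbf r$. Therefore $\Gamma\le(4\overline\lambda/\omega_0)(\|H\circ R\|_{\rm F}+\mathsf{Err})$, which gives
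$$\Gamma^2\le32\overline\lambda^2\omega_0^{-2}(\beta Q+\mathsf{Err}^2),\qquad\Gamma\le16\beta\overline\lambda^2\omega_0^{-2}. \tag{5}$$
Since $1+\|T_k\|^2\le\omega_0^{-2}$, it follows that $\|\eta T_k^\top\nabla_k\|\le1/8$.

We have $\det(U_k^{*\top}(U_k-\eta\nabla_k))=\det(U_k^{*\top}U_k)\det(I-\eta T_k^\top\nabla_k)$. So the potential after Step 2 is
$$\check\Phi=\Phi-\sum_k\log\det(I-\eta T_k^\top\nabla_k)+\frac12\sum_k\log\det(I+\eta^2\nabla_k^\top\nabla_k).$$
The power series of the logarithm gives $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_{\rm F}^2$ when $\|M\|\le1/2$. Hence
$$\check\Phi\le\Phi+\eta\sum_k\langle T_k,\nabla_k\rangle+\eta^2\omega_0^{-2}\Gamma^2 .$$

By (3), $\|R\|_{\rm F}\le\sqrt{Q/\gamma}$ and $\omega_0^2\le\mu\le1$,
$$\sum_k\langle T_k,\nabla_k\rangle\le-\frac m2Q+\frac{2\,\mathsf{Err}^2}{m\gamma\omega_0^2}.$$
By (5) and the bound on $\eta$, we have $\eta\omega_0^{-2}\Gamma^2\le\frac m4(Q+\mathsf{Err}^2/\beta)$. By (4), $Q\ge2\gamma\omega_0^2\underline\lambda^2\Phi$. With $\varrho=\eta m\omega_0^2\gamma\underline\lambda^2/2$, we conclude that
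$$\check\Phi\le\Phi-\frac{\eta m}4Q+\frac{3\eta\,\mathsf{Err}^2}{m\gamma\omega_0^2}\le(1-\varrho)\Phi+\varrho\Phi_\infty\le\log\frac1{\omega_0}. \tag{6}$$

#### 6.3.3 Regularization step

We show that Step 3 does not decrease the overlap. Fix a mode and drop its index. Let $U$ be the output of Step 2, and let $D=\operatorname{diag}(d_i)\ne I$ hold the shrinking factors. For $s\in[0,1]$ put
$$V_s=D^sU(U^\top D^{2s}U)^{-1/2},\qquad f(s)=\log|\det(V_s^\top U^*)|.$$
Let $v_i$ and $y_i$ be the rows of $V_s$ and $U^*(V_s^\top U^*)^{-1}$. Differentiation gives
$$f'(s)=\sum_i\log(1/d_i)\,\big(\|v_i\|^2-\langle y_i,v_i\rangle\big).$$

If $d_i<1$ and $s<1$, then $\|v_i\|>\tau$, because $U^\top D^{2s}U\preceq I$. If $f(s)\ge\log\omega_0$, then $\|y_i\|\le\|U^*\|_{2,\infty}/\omega_0\le\tau$. Thus $f'(s)>0$ whenever $s<1$ and $f(s)\ge\log\omega_0$. By (6), $f(0)\ge\log\omega_0$, and so $f(1)\ge f(0)$.

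#### 6.3.4 Induction step

The next iterate again has $\omega\ge\omega_0$, and $\Phi_{t+1}\le(1-\varrho)\Phi_t+\varrho\Phi_\infty$. Iterating proves the theorem. ∎

### 6.4 Proof of Lemma 2

We first record what happens when one component of a tensor becomes very strong.

**Lemma 3.** *Let $E$ be a subspace, and let $Y_i\in E^{\otimes3}$ be symmetric with $\sigma_{\dim E}(Y_i)\to\infty$. Suppose $X_i\to X$ are symmetric, $U_i\to U$ and $Y_i+X_i\in U_i^{\otimes3}$. Then $U=E\oplus V$ for some $V\subset E^\perp$, and the projection of $X$ on $(E^\perp)^{\otimes3}$ lies in $V^{\otimes3}$.*

*Proof.* The matrix $(I-P_{U_i})\mathcal M_1(Y_i)=-(I-P_{U_i})\mathcal M_1(X_i)$ is bounded. Hence $(I-P_{U_i})P_E\to0$ and $E\subset U$. Next, $\mathcal M_1(Y_i)(P_{E^\perp}\otimes P_{E^\perp})=0$, so the columns of $\mathcal M_1(X_i)(P_{E^\perp}\otimes P_{E^\perp})$ lie in $U_i$. Pass to the limit, apply $P_{E^\perp}$, and use symmetry. ∎

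#### 6.4.1 From weights to the logistic link

Condition (2) survives small changes of $H$, and $g'$ maps $(0,\alpha)$ onto $(\gamma,\beta)$. We may therefore assume that $H=g'(Y)$, where $Y$ is symmetric, has entries in $(0,\alpha)$ and has full rank $q$.

Index the $N=2q$ groups by $(a,\chi)\in[q]\times\{\pm1\}$. Let $E_+$ and $E_-$ be the spaces of vectors that are even and odd in $\chi$. Identify $E_-$ isometrically with $\mathbb R^q$ through $x\mapsto\chi x_a/\sqrt2$, and set $\widehat V=E_+\oplus V$. For a $q\times q\times q$ tensor $Z$, let $Z^+$ and $Z^-$ have entries $Z_{abc}$ and $\chi\chi'\chi''Z_{abc}$. The block model is
$$B^*=Y^++\rho\,(Z^*)^-,$$
where $\rho>0$ is small. Its column space is $\widehat V^*$.

Let $\psi$ be $\log(1+e^x)$, continued as in Section 2. The population loss is
$$\mathcal L(B)=\sum_e\big\{\psi(B_e)-\psi(B_e^*)-\psi'(B_e^*)(B_e-B_e^*)\big\},$$
where $e$ runs over the entries. Let $\widehat F$ be its profile. As $\rho\to0$, the $\gamma$-strongly convex functions $\rho^{-2}\mathcal L(Y^++\rho X)$ converge locally uniformly, together with their gradients, to
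$$\mathcal Q(X)=\tfrac12\big\langle H^+\circ(X-(Z^*)^-),\,X-(Z^*)^-\big\rangle .$$
The function $\mathcal Q$ splits over the eight spaces $E_\pm\otimes E_\pm\otimes E_\pm$, and $\mathcal Q(Z^-)=8L(Z)$.

*The flow.* Flipping $\chi$ in any two modes preserves both $\mathcal L$ and $\widehat V^{\otimes3}$. Hence the fit at $\widehat V$ and its gradient lie in $E_+^{\otimes3}\oplus E_-^{\otimes3}$. By optimality, the gradient is orthogonal to $E_+^{\otimes3}$. So the fit has the form $\widetilde Y^++\rho Z^-$, and the gradient has the form $\rho\,G^-$.

The matrix $J_{\widehat V}$ in (1) is then supported on $E_-$, where it equals $8\rho^2\mathcal M_1(G)\mathcal M_1(Z)^\top$. Thus the flow of $\mathcal L$ preserves the family $\{\widehat V\}$. By strong convexity, uniformly in $V$,
$$Z\to Z(V),\qquad G\to\nabla L(Z(V)),\qquad\rho^{-2}\widehat F(\widehat V)\to8F(V).$$
After time is rescaled by $8\rho^2$, Gronwall's inequality shows that this flow converges to the flow of $L$ on bounded time intervals.

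*The sphere.* Take subspaces $U_\rho$ with $\operatorname{dist}(U_\rho,\widehat V^\dagger)=\varepsilon$ and $\rho^{-2}\widehat F(U_\rho)$ bounded. Their fits are $\rho(Y^+/\rho+X_\rho)$ with $X_\rho$ bounded. Along any convergent subsequence, Lemma 3 gives $U_\rho\to\widehat V$ with $\operatorname{dist}(V,V^\dagger)=\varepsilon$, and
$$\lim\rho^{-2}\widehat F(U_\rho)=\mathcal Q(X)\ge8F(V).$$

It follows that, for small $\rho$, the flow $U(\cdot)$ of $\mathcal L$ from $U^0=\widehat V^0$ is $\varepsilon$-captured by $U^\dagger=\widehat V^\dagger$, at some time $T$. Since $\widehat F(U^0)=O(\rho^2)$, we may also require that
$$\mathcal L(B)\le\widehat F(U^0)\quad\Longrightarrow\quad\|B\|_\infty<\alpha. \tag{7}$$
Fix such a $\rho$.

*Full rank inside the ball.* Choose $b$ strictly between $\widehat F(U(T))$ and the minimum of $\widehat F$ on the sphere. We claim that there is $\sigma>0$ such that, for block subspaces $U$ and symmetric $B\in U^{\otimes3}$,
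$$\operatorname{dist}(U,U^\dagger)\le\varepsilon,\ \ \mathcal L(B)\le b\quad\Longrightarrow\quad\operatorname{dist}(U,U^\dagger)\le\varepsilon-\sigma,\ \ \sigma_r(B)\ge2\sigma. \tag{8}$$
The choice of $b$ excludes $\operatorname{dist}(U,U^\dagger)=\varepsilon$. Suppose $B$ had rank below $r$. The $r$-dimensional subspaces containing its column space form a connected set. This set includes $U$, and it includes a subspace containing a unit vector orthogonal to $U^\dagger$. It therefore meets the sphere at a point where $\widehat F\le b$, which is impossible. Compactness now gives (8).

#### 6.4.2 From the flow to the algorithm

Below, $K$ denotes constants that do not depend on $n$, $\eta$ or $c$. We take $\zeta=c+n^{-1/2}$ sufficiently small.

Let $\nu=n/N$. Rescale by
$$X=\nu^{-3/2}\Theta,\qquad\mathcal L_n(X)=\nu^{-3}\ell(\nu^{3/2}X),\qquad h=\nu^3\eta\le c.$$
The algorithm is unchanged if it is run on $\mathcal L_n$ with step size $h$. Up to an additive constant,
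$$\mathcal L_n=\overline{\mathcal L}_n-\langle W,\cdot\rangle,\qquad W=\nu^{-3/2}(A-\mathbb EA),$$
where $\overline{\mathcal L}_n$ is deterministic and has curvature in $[\gamma,\beta]$.

Block-constant tensors are now identified isometrically with $N\times N\times N$ tensors. On them, $\overline{\mathcal L}_n$ and its gradient agree with those of $\mathcal L$. We write $\widehat F$ and $F_n$ for the profiles of $\overline{\mathcal L}_n$ and $\mathcal L_n$. Let $\Pi$ denote averaging over groups, for tensors and for factor matrices. The gradient at $\Pi X$ is block-constant, so
$$\overline{\mathcal L}_n(X)\ge\mathcal L(\Pi X)+\tfrac\gamma2\|X-\Pi X\|_{\rm F}^2. \tag{9}$$

A symmetric $n\times n$ matrix with independent centred entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt n+s)$ with probability at least $1-4e^{-s^2}$ (Vershynin, 2018, Corollary 4.4.8). Apply this to each slice of $A-\mathbb EA$ with $s=\sqrt{2n}$. With probability at least $1-e^{-n}$, every slice of $W$ then has spectral norm at most $K/n$. We work on this event. For all orthonormal $U$, and all $X$ with Tucker ranks at most $r$,
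$$\|\mathcal M_1(W)(U\otimes U)\|_{2,\infty}\le K/n,\qquad|\langle W,X\rangle|\le Kn^{-1/2}\|X\|_{\rm F}. \tag{10}$$

The population core is bounded. It minimizes a $\gamma$-strongly convex function whose gradient is $K$-Lipschitz in $U$ on bounded sets of cores. Hence the population fit, the profile $\widehat F$ and the field in (1) are bounded and $K$-Lipschitz in $U$. By (10), their empirical versions differ from them by at most $Kn^{-1/2}$.

We run the iteration without safeguards, and check at the end that they are never active.

*Tracking.* One step changes $P_U$ by $h$ times the empirical field, plus $O(h^2)$. The discrete Gronwall inequality gives $\operatorname{dist}(U^{(t_1)},U(T))\le K\zeta$ at $t_1=\lceil T/h\rceil$.

*Descent.* Write $\nabla$ for the factor gradient. Evaluating $\mathcal L_n$ at the old core and the factors $U^{(t)}-h\nabla$ gives
$$F_n(U^{(t+1)})\le F_n(U^{(t)})-(3h-Kh^2)\|\nabla\|_{\rm F}^2\le F_n(U^{(t)}).$$

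*Rows in one group stay together.* Let $u_i$ be the rows of $U^{(t)}$. Let $\Delta_t=\sqrt n\max\|u_i-u_{i'}\|$, with the maximum over pairs in a common group. Let $M$ be the matricized core of the fit $X^{(t)}$.

By (10), the $i$-th row of $\nabla$ is within $K/n$ of $\nabla\varphi(u_i)$. Here $\varphi(u)$ is the part of $\overline{\mathcal L}_n$ belonging to slice $i$, evaluated at the slice $u^\top M(U^{(t)}\otimes U^{(t)})^\top$. The function $\varphi$ depends on $i$ only through its group, and its Hessian lies between $\gamma MM^\top$ and $\beta MM^\top$. Orthonormalization multiplies all rows by $(I+h^2\nabla^\top\nabla)^{-1/2}$ and an orthogonal matrix, which does not increase distances. Hence
$$\Delta_{t+1}\le\big(1-h\gamma\,\sigma_r^2(X^{(t)})\big)\Delta_t+K_0hn^{-1/2} \tag{11}$$
for a constant $K_0$. With $K_1=2+K_0(T+1)+K_0/(\gamma\sigma^2)$, this gives $\Delta_t\le K_1\zeta$ for all $t\le t_1$.

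*Induction.* Let $\overline U^{(t)}$ be the block subspace spanned by $\Pi U^{(t)}$. It is within distance $\Delta_t$ of $U^{(t)}$. We claim that for all $t\ge t_1$,
$$\Delta_t\le K_1\zeta,\qquad\operatorname{dist}(\overline U^{(t)},U^\dagger)\le\varepsilon,\qquad\widehat F(\overline U^{(t)})\le b.$$
This holds at $t_1$ by tracking. Suppose it holds at $t$. Then (8) and the Lipschitz bounds give $\sigma_r(X^{(t)})\ge\sigma$, so (11) gives $\Delta_{t+1}\le K_1\zeta$. The subspace $\overline U$ moves by at most $K\zeta<\sigma$, so by (8) it stays in the ball. Finally, descent gives
$$\widehat F(\overline U^{(t+1)})\le F_n(U^{(t_1)})+K\zeta\le\widehat F(U(T))+K\zeta\le b.$$
This proves the claim. By (8), $\operatorname{dist}(U^{(t)},U^\dagger)\le\varepsilon-\sigma+K_1\zeta<\varepsilon$ for all $t\ge t_1$.

*Safeguards.* A group average of rows has norm at most $\nu^{-1/2}$. Hence $\|u_i\|\le(\sqrt N+K_1\zeta)/\sqrt n<2\sqrt{r/n}$, and Step 3 is inactive.

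By (9) and descent, $\mathcal L(\Pi X^{(t)})\le\widehat F(U^0)+K\zeta$. By (7) and compactness, the block averages of $\Theta^{(t)}$ stay a fixed distance inside $(-\alpha,\alpha)$. The entries vary by at most $K\Delta_t$ within a block. Thus $\|\Theta^{(t)}\|_\infty<\alpha$, and the core constraint is inactive. This proves (a).

#### 6.4.3 A local minimizer of the loss

Let $U$ minimize $F_n$ over the closed ball of radius $\varepsilon$ about $U^\dagger$, among all $r$-dimensional subspaces of $\mathbb R^n$. Let $X$ be its fit. Let $b_0<b$ be the minimum of $\widehat F$ over the block subspaces in this ball.

The span $\overline U$ of $\Pi U$ has dimension $r$ and also lies in the ball, because $\varepsilon<1$ and $\Pi$ is a contraction that fixes $U^\dagger$. By (9) and (10),
$$b_0+\tfrac\gamma2\|X-\Pi X\|_{\rm F}^2\le\mathcal L(\Pi X)+\tfrac\gamma2\|X-\Pi X\|_{\rm F}^2\le b_0+Kn^{-1/2}.$$
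So (8) applies to $(\overline U,\Pi X)$. For large $n$ it gives $\sigma_r(X)\ge\sigma$ and
$$\operatorname{dist}(U,\overline U)\le\|X-\Pi X\|_{\rm F}/(2\sigma)<\sigma.$$
Hence $U$ is interior to the ball.

Since $X$ has rank $r$, nearby symmetric tensors of rank at most $r$ have nearby column spaces. Thus $X$ is a local minimizer. Finally, $U$ is a fixed point of the iteration, so (11) gives $\Delta\le Kn^{-1/2}$. As $b_0\le\widehat F(U^0)$, the entrywise bound follows as before. This proves (b). ∎

### 6.5 Proof of Theorem 2

Take $q=2$, $d=1$ and $Z^*=(1,t)^{\otimes3}$, where $0<t<1$. Let $H_{abc}=\gamma$ if an even number of the indices equal $2$, and $H_{abc}=\beta$ otherwise. On the line spanned by $(1,-y)$, the profile is a constant minus $f(y)/2$, where $f(y)=p(ty)^2/w(y)$ and
$$p(x)=\beta(3x+x^3)-\gamma(1+3x^2)=\tfrac{\beta+\gamma}2\big\{\delta(1+x)^3-(1-x)^3\big\},$$
$$w(y)=\gamma(1+3y^4)+\beta(3y^2+y^6).$$

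*The barrier.* The polynomial $p$ is increasing. It vanishes at the point $x_0\in(0,1)$ with $(1-x_0)/(1+x_0)=\delta^{1/3}$. For $0\le y\le1/t$, the overlap is
$$\omega=\frac{(1-ty)^3}{\{(1+t^2)(1+y^2)\}^{3/2}},$$
which is strictly decreasing in $y$. At $y=x_0/t$ it is at most $\delta$, with equality when $t=\sqrt{x_0}$.

*A critical point behind the barrier.* The function $f$ vanishes at $x_0/t$ and is positive beyond it. At $y=1/t>1$ we have $p'(1)/p(1)=3/2$ and
$$yw'(y)-3w(y)=3(y^4-1)(\gamma+\beta y^2)>0.$$
Hence $f'(1/t)<0$. So $f$ has a first critical point $y^\dagger\in(x_0/t,1/t)$, and the overlap there is below $\delta$.

*Nondegeneracy.* In the variables $u=\log y$ and $s=\log t$, put $\Psi=\partial_u\log f$ on $\{ty>x_0\}$. Then
$$(\partial_u-\partial_s)\Psi=-\partial_u^2\log w(e^u)<0,$$
so $\{\Psi=0\}$ is a smooth curve. Apply Sard's theorem to its projection on the $s$-axis. For almost every $t$, all critical points of $f$ with $ty>x_0$ are nondegenerate.

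Choose such a $t$ close to $\sqrt{x_0}$, and choose $y^0\in(x_0/t,y^\dagger)$ close to $x_0/t$, so that the overlap at $y^0$ exceeds $\omega_1$. The point $y^\dagger$ is a strict local maximizer of $f$, and the one-dimensional flow from $y^0$ converges to it. The flow is therefore $\varepsilon$-captured for every small $\varepsilon$.

Apply Lemma 2(a), with $\varepsilon$ so small that the overlap is below $\delta$ throughout the ball. This is possible uniformly in $n$, because $\omega^{2/3}=\det(U^{*\top}P_UU^*)$ is the determinant of a $3\times3$ matrix. ∎

### 6.6 Proof of Theorem 3

Scaling the weights only rescales time, so we may use weights in $[1-\delta,1+\delta]$.

#### 6.6.1 The weighted problem

Let $J$ be an integer to be chosen, and let $M$ be the power of two in $(J,2J]$. Let $h_0=\mathbf 1,h_1,\dots,h_J\in\{\pm1\}^M$ be rows of a Hadamard matrix. There are $q=2M+4J$ coordinates:

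- *plane coordinates* $(a,i)\in\{1,2\}\times[M]$, which carry the signs $s_1=1$ and $s_2=-1$;
- *targets* $f_j^\pm$ and *anchors* $b_j^\pm$ for $j\in[J]$, which we also regard as basis vectors.

Let $E_j=\mathbb R^2\otimes h_j/\sqrt M$. These are orthogonal copies of $\mathbb R^2$, and entrywise multiplication by $h_j$ exchanges $E_0$ and $E_j$. Let $z$ and $z^\perp$ be the copies of $(1,1)/\sqrt2$ and $(-1,1)/\sqrt2$ in $E_0$. With $\lambda_j=\lambda^{J+1-j}$ and $\lambda$ large, put
$$Z^*=z^{\otimes3}+\sum_{j,\pm}\lambda_j\big(f_j^\pm\otimes b_j^\pm\otimes b_j^\pm+b_j^\pm\otimes f_j^\pm\otimes b_j^\pm+b_j^\pm\otimes b_j^\pm\otimes f_j^\pm\big).$$
This tensor has rank $d=4J+1$. The weights are as follows.

- An entry with three plane indices has weight $1-\delta s_as_{a'}s_{a''}$.
- The entry $((a,i),b_j^\pm,b_j^\pm)$ and its permutations have weight $1\pm\delta h_j(i)$.
- All other entries have weight one.

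Let $\mathcal A$ be the span of the anchors. Changing the signs of all anchor coordinates preserves $L$. So the flow preserves the family $V=\mathcal A\oplus V'$ with $V'\perp\mathcal A$, which is a component of the fixed set of this symmetry. On this family the fit separates according to the anchor indices, and
$$F(V)=F_0(V')+3\sum_{j=1}^J\lambda_j^2F_j(V'),\qquad F_j(V')=\tfrac12\sum_\pm\min_{x\in V'}\langle H_j^\pm(x-f_j^\pm),x-f_j^\pm\rangle.$$
Here $F_0$ is the profile for fitting $z^{\otimes3}$. The operator $H_j^\pm$ multiplies the plane coordinates by $1\pm\delta h_j$ and fixes the others.

The projector $P$ on $V'$ therefore obeys $\dot P=\mathcal V_0(P)+\sum_j\lambda_j^2\mathcal V_j(P)$, with smooth fields that do not depend on $\lambda$. For $j\ge1$, let $x_\pm$ be the minimizers above, and put $e_\pm=x_\pm-f_j^\pm$ and $y_\pm=H_j^\pm e_\pm$. Then $y_\pm\perp V'$, and
$$\mathcal V_j(P)=-\sum_\pm(y_\pm x_\pm^\top+x_\pm y_\pm^\top).$$

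#### 6.6.2 One stage turns the weakest direction

Fix $j$ and a unit vector $u\in\mathbb R^2$, and let $w$ be its rotation by $\pi/2$. Write $u_0,w_0\in E_0$ and $u_j,w_j\in E_j$ for their copies. The operators $H_j^\pm$ preserve the six-dimensional space
$$\mathcal S_j=E_0\oplus E_j\oplus\operatorname{span}(f_j^+,f_j^-).$$
If $V'$ splits along $\mathcal S_j$ and its orthogonal complement, the flow of $\mathcal V_j$ moves only the part inside $\mathcal S_j$. We parametrize that part as
$$\operatorname{span}(u_0+\pi_0,\ f_j^++\pi_+,\ f_j^-+\pi_-),\qquad\pi_0,\pi_\pm\in\mathcal N=\operatorname{span}(w_0,w_j,u_j).$$
We start from $\pi_0=0$ and $\pi_\pm=\pm\vartheta(u_j+w_j)$, with $\vartheta$ small.

Write $\pi_\pm=a_\pm w_0+a'_\pm w_j+c_\pm u_j$. Put $l=\|\pi_+\|+\|\pi_-\|$ and $\bar l=l+\|\pi_0\|$. The residual $e_\pm$ is the $H_j^\pm$-orthogonal component of $\pi_\pm$ off the subspace. Computing this component at $\pi_0=\pi_\pm=0$ gives, with errors $O(\bar l\,l)$,
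$$e_\pm\approx\pi_\pm\mp\delta c_\pm u_0,$$
$$y_\pm\approx\Sigma_\pm\pi_\pm:=(a_\pm\pm\delta a'_\pm)w_0+(a'_\pm\pm\delta a_\pm)w_j+(1-\delta^2)c_\pm u_j .$$
The operators $\Sigma_\pm$ are positive definite.

A spanning vector $v$ moves with velocity $-\sum_\pm y_\pm\langle x_\pm,v\rangle$, projected on $\mathcal N$ along the subspace. Since $\langle x_\pm,u_0+\pi_0\rangle=\langle e_\pm,u_0+\pi_0\rangle$, we obtain
$$\dot\pi_\pm=-\Sigma_\pm\pi_\pm+O(\bar l\,l),\qquad\dot\pi_0=\sum_\pm\pm\delta c_\pm\Sigma_\pm\pi_\pm+O(\bar l\,l^2).$$
The constants here depend only on $\delta$.

While $\bar l$ is small, the first equation gives $l\le K\vartheta e^{-t/K}$, and the second then gives $\|\pi_0\|\le K\vartheta^2$. So $\bar l=O(\vartheta)$ for all time. By variation of constants, $\pi_\pm$ differs from the solution of the linear equation by $O(\vartheta^2e^{-t/K})$. That solution has
$$c_\pm=\pm\vartheta e^{-(1-\delta^2)t},\qquad a_\pm=-\vartheta e^{-t}\sinh\delta t,$$
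and the $w_0$-component of $\Sigma_\pm\pi_\pm$ is $-\dot a_\pm$. Hence
$$\langle\pi_0(\infty),w_0\rangle=2\delta\vartheta^2\int_0^\infty e^{-(1-\delta^2)t}\,\frac{d}{dt}\big(e^{-t}\sinh\delta t\big)\,dt+O(\vartheta^3)=\frac{2\delta^2}{4-\delta^2}\,\vartheta^2+O(\vartheta^3).$$

Consider the reflection of $\mathcal S_j$ that exchanges $f_j^+$ and $f_j^-$, negates $E_j$ and fixes $E_0$. It preserves the flow and the initial subspace, so $\pi_0$ stays in $E_0$.

Thus the stage recovers $f_j^\pm$ exactly and rotates $u_0$ inside $E_0$ by an angle
$$\phi(\vartheta)=\frac{2\delta^2}{4-\delta^2}\,\vartheta^2+O(\vartheta^3).$$
This angle does not depend on $j$ or $u$. It is continuous in $\vartheta$, because the convergence is uniform.

We can therefore choose $J\le K_\alpha/(13\theta^2)$ and $\vartheta\le\theta/2$ with $J\phi(\vartheta)=\pi/2$. Let $u^{(j)}$ be $(1,1)/\sqrt2$ rotated by $j\phi(\vartheta)$, and let $w^{(j)}$ be its rotation by $\pi/2$. Let $v_j$ be the copy of $u^{(j-1)}+w^{(j-1)}$ in $E_j$. For $0\le j\le J$ define
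$$V_j'=\operatorname{span}\big(u_0^{(j)};\ \ f_i^\pm\ (i\le j);\ \ f_i^\pm\pm\vartheta v_i\ (i>j)\big).$$
The flow of $\mathcal V_j$ from $V_{j-1}'$ converges to $V_j'$.

Put $V^0=\mathcal A\oplus V_0'$ and $V^\dagger=\mathcal A\oplus V_J'$. Every nonzero principal angle between $V^0$ and $V^*$ equals $\arctan2\vartheta\le\theta$, while $z\perp V^\dagger$.

#### 6.6.3 The stages occur in order

We now fix $J$ and $\vartheta$ and let $\lambda\to\infty$. Suppose that the range of a projector $P'$ contains $f_i^\pm$, and that $\|P-P'\|\le\gamma/(2\beta)$. Take the vectors $x_\pm,e_\pm,y_\pm$ that define $\mathcal V_i(P)$. They satisfy $Py_\pm=0$ and $\langle y_\pm,f_i^\pm\rangle=-\langle y_\pm,e_\pm\rangle$. Therefore
$$\langle\mathcal V_i(P),P-P'\rangle=2\sum_\pm\big\{-\langle y_\pm,e_\pm\rangle+\langle y_\pm,(P'-P)e_\pm\rangle\big\}\le-2F_i(P)\le0. \tag{12}$$

We show by induction on $j$ that the flow passes within $o(1)$ of $V_j'$. Start at a time when it is within $o(1)$ of $V_{j-1}'$, and rescale time by $\lambda_j^2$. Let $P'(t)$ be the flow of $\mathcal V_j$ from $V_{j-1}'$. Its range contains $f_i^\pm$ for all $i<j$.

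By (12), the stronger fields can only decrease $\|P-P'\|_{\rm F}$. The weaker fields carry a factor of at most $\lambda^{-2}$. So, while $\|P-P'\|\le\gamma/(2\beta)$,
$$\frac d{dt}\|P-P'\|_{\rm F}^2\le K\|P-P'\|_{\rm F}^2+K\lambda^{-2}.$$
Thus $P-P'\to0$ on bounded time intervals. Since $P'(t)$ converges to $V_j'$, the induction is complete.

Now start at a time when $\|P-P_{V_J'}\|_{\rm F}\le\zeta$, where $0<\zeta=o(1)$. In the original time scale, (12) gives
$$\frac12\frac d{dt}\|P-P_{V_J'}\|_{\rm F}^2\le K\|P-P_{V_J'}\|_{\rm F}-2\sum_{i=1}^J\lambda_i^2F_i(P).$$
Over an interval of length $\zeta$, the distance stays $O(\zeta)$ and the integral of $\sum_i\lambda_i^2F_i$ is $O(\zeta^2)$. Hence at some time $T$,
$$\operatorname{dist}(V(T),V^\dagger)=o(1),\qquad F(V(T))\le F_0(V_J')+o(1). \tag{13}$$

#### 6.6.4 Capture

For a unit vector $v$ supported on the plane coordinates, the best weighted fit to $z^{\otimes3}$ by a multiple of $v^{\otimes3}$ has loss
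$$F_*(v)=\text{const}-\frac{\big(\langle z,v\rangle^3+\delta\langle z^\perp,v\rangle^3\big)^2}{2\big(1-\delta\langle s\circ v,v\rangle^3\big)}.$$
If $v$ makes an angle $x$ with $z^\perp$, then $\langle z,v\rangle$ and $\langle s\circ v,v\rangle$ are $O(x)$. So $F_*(v)=\text{const}-\frac12\delta^2\cos^6x+O(x^3)$, and the line through $z^\perp$ is a strict local minimizer. Decreasing $\varepsilon$ if necessary, we have $F_*>F_*(z^\perp)$ on all lines at distance $\varepsilon$ from it. Also $F_0(V_J')\le F_*(z^\perp)$.

Take subspaces at distance $\varepsilon$ from $V^\dagger$ on which $F$ stays bounded as $\lambda\to\infty$. Apply Lemma 3 to their fits, with $E$ the span of the anchors and targets, and with $Y=Z^*-z^{\otimes3}$. Every limit subspace is $E\oplus\operatorname{span}(v)$, with $v$ at distance $\varepsilon$ from $z^\perp$. Keeping only the entries with three plane indices shows that the limiting loss is at least $F_*(v)$.

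Together with (13), this proves (2) for large $\lambda$. Lemma 2(a) now gives a block model of rank $q+d\le13J\le K_\alpha/\theta^2$. The image of $z$ in $E_-$ lies in $U^*$ and is orthogonal to $\widehat V^\dagger$. Hence its projection on any $U$ in the ball has norm at most $\operatorname{dist}(U,\widehat V^\dagger)<\varepsilon$. ∎

### 6.7 Proof of Theorem 4

Exchange $\beta$ and $\gamma$ in the weights of Section 6.5. Take $Z^*=(1,t)^{\otimes3}$ with $t=2\sqrt{\gamma/\beta}\le1/2$. On the line spanned by $(1,y)$,
$$2F=\min_c\big\{\beta(c-1)^2+3\gamma(cy-t)^2+3\beta(cy^2-t^2)^2+\gamma(cy^3-t^3)^2\big\}.$$
Using $\gamma=\beta t^2/4$, we compare three values.

- At $y=-t$, the choice $c=1$ gives $2F\le(3+t^4)\beta t^4<3.1\,\beta t^4$.
- At $y=0$, the second and third terms give $2F\ge3.75\,\beta t^4$.
- At $y=-2t$, the first and third terms give $2F\ge27\beta t^4/(1+48t^4)\ge6.75\,\beta t^4$.

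Put $a=\arctan t$ and $b=\frac12\arctan2t$. The arc $-2t\le y\le0$ is a ball of radius $\varepsilon=\sin b$, whose centre $V^\dagger$ is at distance $\sin(a+b)$ from $V^*$. The flow from $y=-t$ is $\varepsilon$-captured at time zero.

Lemma 2(b) gives a local minimizer whose column space satisfies
$$\sin(a+b)-\sin b\le\operatorname{dist}(U,U^*)\le\sin(a+b)+\sin b.$$
The right side is at most $a+2b\le3t$. Since $a\ge0.9t$ and $a+b\le0.86$, the left side is at least $a\cos(a+b)\ge t/2$. ∎
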